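# Complete Multipliers for Constrained Signomial Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we ask which signomials $w$, with real exponents and coefficients of either sign, can be the multiplier in the conditional Sums-of-AM/GM-Exponentials (SAGE) hierarchy. Call $w$ *complete* on a compact convex set $C\subset\mathbb R^n$ if it is positive on $C$ and, for every signomial $f$ positive on $C$, some $w^rf$ has a SAGE certificate. Completeness is governed by the *ridge inequality* $|w(x+iy)|\le w(x)$ for $x\in C$, $y\in\mathbb R^n$. If $C$ has interior and the exponents of $w$ range over a fixed finite affinely spanning set, the complete multipliers lie between the convex cone defined by this inequality and the interior of that cone. In particular, $1+e^{x_1}+\dots+e^{x_n}$ is complete. For $n\le3$, a signomial positive on an open convex set is complete on all its compact convex subsets if and only if it satisfies the ridge inequality and is strictly log-convex there. For every $n\ge4$ this equivalence is false. The proofs pair the coefficients of $w^rf$ with log-convex test functions and estimate the pairing by Fourier analysis.

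## 1 Introduction

A signomial is a finite sum $f(x)=\sum_{j=1}^{\ell}c_je^{a_j\cdot x}$ with $c_j\in\mathbb R$ and $a_j\in\mathbb R^n$. Deciding whether it is nonnegative on a convex set is hard in general, but becomes a convex problem when at most one coefficient is negative. Sums of such nonnegative signomials are the SAGE certificates [1, 8].

Not every positive signomial has a SAGE certificate. Wang, Jaini, Yu and Poupart [12] showed that multiplication repairs this. If $f$ has rational exponents and is positive on a compact convex set, then $(\sum_je^{a_j\cdot x})^rf$ has a certificate for some $r$.

Their multiplier has positive coefficients and is built from the exponents of $f$. The validity of the certificate needs neither property, since any multiplier that is positive on the constraint set will do. This article asks which of these multipliers give a complete hierarchy.

## 2 Outline and Contribution

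Sections 3–6 give the background and definitions. Section 7 states the results, which hold for real exponents.

1. On a compact convex set with interior, every complete multiplier satisfies the ridge inequality (Theorem 1).
2. For an affinely spanning set of exponents, every interior point of the cone defined by that inequality is complete (Theorem 2). Hence one multiplier with $n+1$ terms serves all signomials.
3. For $n\le3$ and an open convex domain, the ridge inequality and strict log-convexity together characterize completeness on all compact convex subsets (Theorem 3).
4. That characterization fails for every $n\ge4$, even with integer exponents (Theorem 4).

Section 8 proves the first three theorems. The fourth is proved in the appendix.

## 3 Background

Chandrasekaran and Shah [1] introduced SAGE certificates in 2016. Murray, Chandrasekaran and Wierman [8] extended them to convex constraint sets and described the dual cone. The first completeness theorem for this extension is that of [12].

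Dressler and Murray [4, Corollary 4.2] later removed rationality. For a finite set $\mathcal A\ni0$, they showed that $\sum_{\alpha\in\mathcal A}e^{\alpha\cdot x}$ is a valid multiplier for every positive $f$ whose exponents are sums of elements of $\mathcal A$. They also treat additional nonconvex constraints, which we do not consider. Theorem 2 contains their corollary, after projecting onto the span of $\mathcal A$. It requires no relation between the exponents of $w$ and $f$, and it allows negative coefficients in $w$.

The corresponding question for Pólya's theorem has been studied. De Angelis [3] characterized the univariate polynomials whose large powers have positive coefficients, and Michelen and Sahasrabudhe [7] did so for nonnegative coefficients. Tan and To [10] characterized the forms $p$ that can replace Pólya's linear form. Their conditions are the strict inequality $|p(z)|<p(|z_1|,\dots,|z_n|)$ off the rotations of the orthant, together with two conditions on its boundary.

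The idea of using such an inequality comes from these works, as does the saddle-point estimate of individual coefficients in Section 8.3. The name "ridge" is from [6]. Two things differ here. Necessity no longer follows from the triangle inequality, because SAGE signomials have negative terms. Also, Theorem 3 permits equality, and then coefficients of $w^r$ can have both signs in the range that matters.

## 4 Notations

We write a signomial as $F(x)=\sum_\alpha F_\alpha e^{\alpha\cdot x}$ with distinct exponents, and extend it to $\mathbb C^n$. For a function $v$ on $\mathbb R^n$, put
$$\langle F,v\rangle=\sum_\alpha F_\alpha v(\alpha).$$
The Fourier transform is $\hat u(y)=\int u(t)e^{-it\cdot y}dt$.

Throughout, $C$ is nonempty, compact and convex, $\Lambda=\log w$, and $R=\sqrt r$. The letters $K$ and $\kappa$ denote large and small positive constants. They may change from line to line and never depend on $r$.

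## 5 Constrained-SAGE Certificate and Its Dual

**Definition 1** A signomial is *$C$-AGE* if it is nonnegative on $C$ and has at most one negative coefficient. $SAGE(C)$ is the set of finite sums of $C$-AGE signomials. For a finite set $E$, we write $SAGE(E,C)$ when all summands are required to have their exponents in $E$.

Multiplication by a positive monomial $ce^{\beta\cdot x}$ preserves AGE signomials. So does an affine substitution of variables that maps the new constraint set into the old one.

Let $\Psi(C)$ be the set of convex functions $\psi:\mathbb R^n\to\mathbb R$ that have a subgradient in $C$ at every point. Let $\Psi_0(C)\subset\Psi(C)$ consist of the finite maxima
$$\psi(\alpha)=\max_i\,(\alpha\cdot x_i+t_i),\qquad x_i\in C,\ t_i\in\mathbb R .$$
The next lemma restates the dual description in [8]. We include a proof.

**Lemma 1** *(a) If $F\in SAGE(C)$, then $\langle F,e^\psi\rangle\ge0$ for all $\psi\in\Psi(C)$.*

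*(b) If $F$ has exponents in $E$ and $\langle F,e^\psi\rangle>0$ for all $\psi\in\Psi_0(C)$, then $F\in SAGE(E,C)$.*

**Proof:** (a) We may assume that $F$ is AGE, with $F_\alpha\ge0$ for $\alpha\ne\beta$. If $x\in C$ is a subgradient of $\psi$ at $\beta$, then $\langle F,e^\psi\rangle\ge e^{\psi(\beta)-\beta\cdot x}F(x)\ge0$.

(b) Otherwise, some nonzero $v\in\mathbb R^E$ is nonnegative on $SAGE(E,C)$ and has $\langle F,v\rangle\le0$. The cone contains $e^{\alpha\cdot x}$ and $Ke^{\alpha\cdot x}-e^{\beta\cdot x}$ for all $\alpha,\beta\in E$, so all entries of $v$ are positive.

Fix $\beta\in E$. The set
$$\{u\in\mathbb R^{E\setminus\{\beta\}}:\ \text{some }x\in C\text{ has }u_\alpha\ge e^{(\alpha-\beta)\cdot x}\text{ for all }\alpha\}$$
is closed and convex. If it did not contain $(v_\alpha/v_\beta)_\alpha$, separation would give $b_\alpha\ge0$ and $t$ with
$$\sum_\alpha b_\alpha v_\alpha/v_\beta<t\le\sum_\alpha b_\alpha e^{(\alpha-\beta)\cdot x}\qquad(x\in C).$$
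The AGE signomial $\sum b_\alpha e^{\alpha\cdot x}-te^{\beta\cdot x}$ would then pair negatively with $v$.

So some $x_\beta\in C$ satisfies $v_\alpha\ge v_\beta e^{(\alpha-\beta)\cdot x_\beta}$ for all $\alpha\in E$. The function $\psi(\alpha)=\max_\beta(\log v_\beta+(\alpha-\beta)\cdot x_\beta)$ lies in $\Psi_0(C)$, and $e^\psi=v$ on $E$. This contradicts the hypothesis. ∎

## 6 Hierarchy with a General Multiplier

**Definition 2** Let $w$ be a signomial that is positive on $C$. It is *complete on $C$* if, for every signomial $f$ positive on $C$, we have $w^rf\in SAGE(C)$ for some $r\in\mathbb Z_+$. It is *eventually complete* if, for every such $f$, this holds for all large $r$.

For an eventually complete $w$ and any signomial $f$, the lower bounds $\sup\{\gamma:w^r(f-\gamma)\in SAGE(C)\}$ converge to $\min_Cf$.

**Definition 3** A signomial $w$ is *ridge* on a set $X\subset\mathbb R^n$ if
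$$|w(x+iy)|\le w(x)\qquad\text{for all }x\in X,\ y\in\mathbb R^n .$$
For a finite set $B\subset\mathbb R^n$, let $\mathcal R(B,C)\subset\mathbb R^B$ be the set of signomials with exponents in $B$ that are ridge on $C$.

The set $\mathcal R(B,C)$ is a closed convex cone containing $\mathbb R^B_+$. Its interior therefore contains every signomial whose $|B|$ coefficients are all positive.

## 7 Completeness Theorems

**Theorem 1** *Let $C$ have nonempty interior and let $w$ be positive on $C$. If $w^rf\in SAGE(C)$ for some nonzero signomial $f$ and infinitely many $r$, then $w$ is ridge on $C$. In particular, every multiplier that is complete on $C$ is ridge on $C$.*

**Theorem 2** *Let the finite set $B$ affinely span $\mathbb R^n$. Every $w\in\operatorname{int}\mathcal R(B,C)$ is eventually complete on $C$. Hence, if $C$ has nonempty interior,*
$$\operatorname{int}\mathcal R(B,C)\ \subset\ \{w\in\mathbb R^B:\ w\text{ is complete on }C\}\ \subset\ \mathcal R(B,C).$$

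**Corollary 1** *Let $f$ have $\ell$ terms with arbitrary real exponents, and be positive on $C$. For all large $r$, the signomial $(1+e^{x_1}+\dots+e^{x_n})^rf$ has a SAGE certificate on $C$ using at most $\ell\binom{n+r}{n}$ exponents. If $C$ has nonempty interior, no multiplier with fewer than $n+1$ terms is complete on $C$.*

What happens in the cases of equality depends on the dimension.

**Theorem 3** *Let $n\le3$, and let the signomial $w$ be positive on an open convex set $\Omega\subset\mathbb R^n$. The following are equivalent.*

*(i) $w$ is complete on every compact convex $C\subset\Omega$.*

*(ii) $w$ is eventually complete on every compact convex $C\subset\Omega$.*

*(iii) $w$ is ridge on $\Omega$ and $\log w$ is strictly convex on $\Omega$.*

**Theorem 4** *For each $n\ge4$ there is a signomial $w$ with integer exponents that is positive, ridge and strictly log-convex on a ball around $0$, and has the following property. For every $C$ with $0\in\operatorname{int}C$, only finitely many powers $w^r$ lie in $SAGE(C)$. In particular, $w$ is not complete on any such $C$.*

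**Example 1** Let $w=5+5t-t^2$ with $t=e^x$. It is positive for $x\le1.7$, and
$$w(x)^2-|w(x+iy)|^2=10t(1-\cos y)\big(5-t^2-2t(1+\cos y)\big).$$
This is nonnegative for all $y$ exactly when $x\le0$. By Theorem 3 and Lemma 4 below, $w$ is complete on every compact interval in $(-\infty,0)$. By Theorem 1, it is not complete on any interval $[a,b]$ with $a<b$ and $b>0$.

**Example 2** Tan and To [10, Section 1] note that $w=(1+e^x)^4-8e^{2x}$ is ridge on $\mathbb R$, although none of its positive powers has nonnegative coefficients. Equality holds at $x+iy=i\pi$. By Theorem 3 and Lemma 4, $w$ is nevertheless complete on every compact interval.

## 8 Proof of Completeness Theorems

We first bound a SAGE signomial at complex points by its real values, which gives the necessary conditions. For sufficiency, we use Lemma 1(b) and show that a test function varies slowly wherever it contributes noticeably. Under the hypothesis of Theorem 2, each such contribution is positive. Under that of Theorem 3, the contributions are positive after summation over windows of width about $\sqrt r$.

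### 8.1 Completeness to Ridge Inequality

**Lemma 2** *Let $F\in SAGE(C)$ have exponents of norm at most $D$. If $x\pm d\in C$ and $T\ge0$, then*
$$|F(x+iTd)|\le(1+T)^2e^{D|d|}\big(F(x+d)+F(x-d)\big).$$

**Proof:** Let $E$ be the exponent set of $F\neq0$. By Lemma 1, $F+\varepsilon e^{\alpha\cdot x}\in SAGE(E,C)$ for $\alpha\in E$ and $\varepsilon>0$. By continuity and the triangle inequality, we may therefore assume that $F$ is AGE, with $F_\alpha\ge0$ for $\alpha\neq\beta$ and $|\beta|\le D$. Put
$$G(z)=e^{-\beta\cdot(x+zd)}F(x+zd)=g_0+\sum_{j\ge1}g_je^{s_jz},\qquad g_j\ge0\ \ (j\ge1),$$
and let $A=G(1)+G(-1)$.

Since $G$ is convex and nonnegative on $[-1,1]$, we have $0\le G(0)\le A$ and $|G'(0)|\le A$. Since $s^2\le2\cosh s-2$, we also have $G''(0)\le A-2G(0)\le A$. The inequality $|e^{is}-1-is|\le s^2/2$ now gives
$$|G(iT)|\le G(0)+T|G'(0)|+\tfrac12T^2G''(0)\le(1+T)^2A .$$
Multiplying by $e^{\beta\cdot x}$ proves the claim. ∎

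**Proof of Theorem 1** Fix $x\in\operatorname{int}C$ and $y\in\mathbb R^n$. Apply Lemma 2 to $F=w^rf$ with $d=y/r$, $T=r$ and $D\le Kr$. As $w(x\pm y/r)^r\le Kw(x)^r$, we obtain
$$|w(x+iy)|^r\,|f(x+iy)|\le Kr^2w(x)^r$$
for infinitely many $r$. So $|w(x+iy)|\le w(x)$ whenever $f(x+iy)\ne0$. Such points are dense in $C+i\mathbb R^n$, and the first claim follows.

If $w$ is complete, applying the definition to $f=w,w^2,\dots$ shows that infinitely many powers of $w$ lie in $SAGE(C)$. ∎

**Lemma 3** *If $w$ is complete on $C$, then $\Lambda$ is not affine on any nondegenerate segment of $C$.*

**Proof:** Suppose that $x\pm d\in C$ with $d\neq0$, and that $w(x+td)=w(x)e^{bt}$. Choose $A$ so large that $f(x')=A-\exp(d\cdot(x'-x)/|d|^2)$ is positive on $C$.

For each $k$, some $w^rf^k$ lies in $SAGE(C)$. Restricting to the segment and dividing by a monomial gives $(A-e^t)^k\in SAGE([-1,1])$. By Theorem 1, $A-e^t$ is ridge at $0$. This is false, because $|A-e^{i\pi}|>A-1$. ∎

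The next lemma is a local counterpart of [2, Theorem 6.11].

**Lemma 4** *Let $w$ be positive and ridge near $x$, and let $d\ne0$. Then either $d^\top\nabla^2\Lambda(x)d>0$, or $t\mapsto\Lambda(x+td)$ is affine.*

**Proof:** Let $G(z)$ be $\log w(x+zd)$ minus its affine part at $0$. Then $\operatorname{Re}G(z)\le G(\operatorname{Re}z)$ near $0$. If $G\not\equiv0$, write $G(z)=az^m+O(z^{m+1})$ with $a\neq0$ real and $m\ge2$. It follows that $a\cos m\vartheta\le a\cos^m\vartheta$ for all $\vartheta$. The choice $\vartheta=\pi/m$ gives $a>0$. The choice $\vartheta=2\pi/m$ then gives $m=2$. ∎

### 8.2 Localization of Test Functions

In this subsection $n$ is arbitrary, and we assume the following.

**(H)** On an open convex set $\Omega\supset C$, the signomial $w$ is positive and ridge, and $\nabla^2\Lambda\succ0$.

Let $f=\sum_jc_je^{a_j\cdot x}$ be positive on $C$. Let $C'$ be the sum of $C$ and a closed ball around $0$, so small that $C'\subset\Omega$ and $f>0$ on $C'$. Let $B$ be the exponent set of $w$, and write $w^r=\sum_\alpha m_\alpha e^{\alpha\cdot x}$. This sum has at most $(r+1)^{|B|}$ terms.

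For $\psi\in\Psi_0(C)$ put
$$L=\langle w^rf,e^\psi\rangle=\sum_\alpha m_\alpha V(\alpha),\qquad V(\alpha)=\sum_jc_je^{\psi(\alpha+a_j)}.$$
By Lemma 1(b), our goal is to show that $L>0$ for all large $r$, uniformly in $\psi$. No constant or threshold for $r$ in Sections 8.2–8.4 depends on $\psi$.

Adding a constant to $\psi=\max_i(\alpha\cdot x_i+t_i)$, we may assume that $\max_i(t_i+r\Lambda(x_i))=0$. Define
$$J(\alpha)=\max_{x\in C'}\big(\alpha\cdot x-r\Lambda(x)\big),\qquad g=J-\psi,$$
and let $x(\alpha)$ be the maximizer. Since $r\Lambda$ is $\kappa r$-strongly convex on $C'$, the function $J$ is differentiable, and $\nabla J(\alpha)=x(\alpha)$ is $K/r$-Lipschitz.

**Lemma 5** *(a) $g\ge0$, and $g(\alpha_0)=0$ for some $\alpha_0$.*

*(b) If piece $i$ of $\psi$ is active at $\alpha$, then $|x_i-x(\alpha)|\le K\sqrt{g(\alpha)}/R$.*

*(c) $\sqrt g$ is $K/R$-Lipschitz.*

*(d) $|m_\alpha|e^{\alpha\cdot x}\le w(x)^r$ for $x\in C'$, and $|m_\alpha V(\alpha)|\le Ke^{-g(\alpha)}$.*

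**Proof:** If piece $i$ is active at $\alpha$, the normalization and strong convexity give
$$g(\alpha)\ge J(\alpha)-\big(\alpha\cdot x_i-r\Lambda(x_i)\big)\ge\kappa r|x_i-x(\alpha)|^2 .$$
This proves (b) and $g\ge0$. If $t_i+r\Lambda(x_i)=0$, then $\alpha_0=r\nabla\Lambda(x_i)$ satisfies $J(\alpha_0)=\alpha_0\cdot x_i+t_i\le\psi(\alpha_0)$. This completes (a).

Along any line, $g$ is piecewise $C^1$, and $|g'|\le K\sqrt g/R$ by (b). Differentiating $\sqrt{g+\varepsilon}$ and letting $\varepsilon\to0$ gives (c).

Finally, $m_\alpha e^{\alpha\cdot x}$ is the mean value of $w(x+iy)^re^{-i\alpha\cdot y}$ over $y\in\mathbb R^n$, so the ridge inequality bounds its modulus by $w(x)^r$. Taking $x=x(\alpha)$ gives $|m_\alpha|\le e^{-J(\alpha)}$. The slopes of $\psi$ are bounded, so $|V|\le Ke^\psi$. ∎

For a point $q\in\mathbb R^n$, put $x=x(q)$ and $\Sigma=\nabla^2\Lambda(x)$, and define
$$h(t)=\psi(q+t)-\psi(q)-t\cdot x,\qquad S(t)=\sum_jc_je^{a_j\cdot x}e^{h(t+a_j)},$$
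$$p_\alpha=\frac{m_\alpha e^{\alpha\cdot x}}{w(x)^r},\qquad\varphi(y)=\sum_\alpha p_\alpha e^{i(\alpha-q)\cdot y}=e^{-iq\cdot y}\Big(\frac{w(x+iy)}{w(x)}\Big)^r .$$
Then $h$ is convex, $h(0)=0$, $|p_\alpha|\le1$, and
$$m_\alpha V(\alpha)=e^{-g(q)}\,p_\alpha\,S(\alpha-q).\tag{1}$$

**Lemma 6** *There are constants $\eta_0,\varepsilon_0\in(0,1)$ such that the following hold for large $r$ and all $q$ with $g(q)\le\eta_0r$.*

*(a) $h$ is $K(1+\sqrt{g(q)})/R$-Lipschitz on the cube $|t|_\infty\le3R$.*

*(b) $S(t)\ge\kappa e^{h(t)}$ for $|t|_\infty\le R$.*

*(c) $\int_{|y|\le\varepsilon_0}\big|\varphi(y)-e^{-ry^\top\Sigma y/2}\big|\,dy\le KR^{-n-1}$.*

**Proof:** On the cube, $\sqrt{g(q+t)}\le\sqrt{g(q)}+K$ and $|x(q+t)-x|\le K/R$. So (a) follows from Lemma 5(b).

By (a), $S(t)=e^{h(t)}\big(f(x)+O(\sqrt{\eta_0}+1/R)\big)$ for $|t|_\infty\le R$. Since $f\ge\kappa$ on $C'$, this gives (b) for small $\eta_0$.

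By Lemma 5(b), $x$ is within $K\sqrt{\eta_0}$ of $C$. For small $\eta_0$ it is interior to $C'$, and therefore $q=r\nabla\Lambda(x)$. Hence $\log\varphi(y)=-ry^\top\Sigma y/2+O(r|y|^3)$ near $0$. For small $\varepsilon_0$, the integrand in (c) is at most $Kr|y|^3e^{-\kappa r|y|^2}$, and (c) follows. ∎

### 8.3 Interior of the Ridge Cone to Completeness

**Proof of Theorem 2** Let $P_0=\sum_{\beta\in B}e^{\beta\cdot x}$. For some $\varepsilon>0$, the signomial $w-\varepsilon P_0$ is ridge on $C$. In particular, $w>0$ on $C$. Multiplying by a monomial, we may assume that $0\in B$.

*Variable change.* Let $\gamma_1,\dots,\gamma_N$ be a basis of the free abelian group generated by $B$, and put $Gx=(\gamma_1\cdot x,\dots,\gamma_N\cdot x)$. Then $w(x)=W(Gx)$ and $P_0(x)=P(Gx)$, where $W$ and $P$ have exponents in $\mathbb Z^N$. The exponents of $P$ contain $0$ and generate $\mathbb Z^N$.

Since $B$ spans $\mathbb R^n$, the map $G^\top$ is onto. So $f(x)=\tilde f(Gx)$ for a signomial $\tilde f$ with real exponents, and $\tilde f>0$ on $GC$. It suffices to show that $W^r\tilde f\in SAGE(GC)$ for large $r$.

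By Kronecker's theorem, $G\mathbb R^n$ is dense modulo $2\pi\mathbb Z^N$. So $W-\varepsilon P$ is ridge on $GC$, which gives
$$W(\xi)-|W(\xi+i\theta)|\ge\varepsilon\big(P(\xi)-|P(\xi+i\theta)|\big)\qquad(\xi\in GC).\tag{2}$$
For $\theta\in[-\pi,\pi]^N$, consider
$$D_W(\xi,\theta)=W(\xi)^2-|W(\xi+i\theta)|^2=\sum_{k,l}W_kW_l\,e^{(k+l)\cdot\xi}\big(1-\cos((k-l)\cdot\theta)\big).$$
The same formula for $P$ shows that $D_P\ge\kappa|\theta|^2$ on $GC$. By (2), also $D_W\ge\kappa|\theta|^2$ on $GC$.

The formula also gives $|\nabla_\xi D_W|\le K|\theta|^2$ for bounded $\xi$. Therefore, on an open convex neighborhood of $GC$ in $\mathbb R^N$, we have $W>0$ and
$$|W(\xi+i\theta)|\le W(\xi)e^{-\kappa|\theta|^2}\qquad(\theta\in[-\pi,\pi]^N).\tag{3}$$
This implies (H) for $W$ and $GC$.

*Positivity of the pairing.* Apply Section 8.2 to $W$, $\tilde f$ and $GC$. Let $k\in\mathbb Z^N$ satisfy $g(k)\le\eta_0r$, and take $q=k$. By Lemma 6(c) and (3),
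$$p_k=(2\pi)^{-N}\int_{[-\pi,\pi]^N}\varphi(y)\,dy\ge\kappa R^{-N}$$
for large $r$. By (1) and Lemma 6(b), $m_kV(k)\ge\kappa R^{-N}e^{-g(k)}>0$.

A lattice point nearest to $\alpha_0$ has $g(k)\le1$, by Lemma 5(c). The terms with $g(k)>\eta_0r$ are bounded by Lemma 5(d). Thus, for large $r$,
$$L\ge\kappa R^{-N}-K(r+1)^{|B|}e^{-\eta_0r}>0 .$$
This proves eventual completeness. The second inclusion in the theorem is Theorem 1. ∎

**Proof of Corollary 1** Apply Theorem 2 to $w=1+\sum_ie^{x_i}$. Here $G$ can be taken to be the identity, so Lemma 1(b) gives a certificate on the exponents of $w^rf$. There are at most $\ell\binom{n+r}{n}$ of these.

If a multiplier has at most $n$ terms, then $\beta\cdot d$ is constant over its exponents for some $d\ne0$. Its logarithm is affine in the direction $d$, so it is not complete by Lemma 3. ∎

### 8.4 Ridge Inequality to Completeness in Dimension at Most Three

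Assume (H). We now allow $|\varphi(y)|$ to equal $1$ far from the origin. To control it on average, we use the Turán–Nazarov inequality.

**Theorem 5** ([9]) *Let $p(t)=\sum_{j=1}^mb_je^{i\lambda_jt}$ with $b_j\in\mathbb C$ and $\lambda_j\in\mathbb R$. If $E$ is a subset of positive measure of a bounded interval $I$, then $\sup_I|p|\le(A|I|/|E|)^{m-1}\sup_E|p|$, where $A$ is an absolute constant.*

**Lemma 7** *There is $\tau>0$ such that $\int_{|y|\le2Y}|\varphi|^2\le KY^nr^{-2\tau}$ for all $q$ and all $Y\ge\varepsilon_0$.*

**Proof:** We have $|\varphi|^2=(1-T)^r$, where $T(y)=1-|w(x+iy)|^2/w(x)^2\in[0,1]$. Choose a unit vector $d$ such that $\beta\mapsto\beta\cdot d$ is injective on $B-B$. Then $t\mapsto T(y+td)$ is an exponential sum with $m=|B-B|$ fixed frequencies.

By (H), $|B|\ge2$. The largest frequency arises from a single pair $\beta\neq\beta'$ in $B$. Its coefficient has modulus $|w_\beta w_{\beta'}|e^{(\beta+\beta')\cdot x}/w(x)^2\ge\kappa$, for all $y$ and all $x\in C'$. By equivalence of norms, $\sup_{|t|\le n}T(y+td)\ge\kappa$.

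Theorem 5 and Fubini's theorem show that $\{T\le1/R\}$ has measure at most $KR^{-1/(m-1)}$ in each unit cube. Off this set, $|\varphi|^2\le e^{-R}$. Covering the ball by $KY^n$ unit cubes finishes the proof. ∎

Fix $\rho\in C_c^\infty((-1,1)^n)$ with $\rho\ge0$ and $\sum_{k\in\mathbb Z^n}\rho(\cdot-k)=1$, so that $\rho(0)=1$. Then $L=\sum_qL_q$, where $q$ runs over $\alpha_0+R\mathbb Z^n$ and
$$L_q=\sum_\alpha m_\alpha V(\alpha)\,\rho\big((\alpha-q)/R\big).$$
Call $q$ *good* if $g(q)\le(2|B|+4)\log r$. Write $X\lesssim X'$ for $X\le e^{K\sqrt{\log r}}X'$.

**Lemma 8** *If $n\le3$ and $r$ is large, then $e^{g(q)}L_q\gtrsim1$ for every good $q$.*

**Proof:** By (1),
$$e^{g(q)}L_q=\sum_\alpha p_\alpha u(\alpha-q),\qquad u(t)=\rho(t/R)S(t).$$
By Lemma 6(a), on the cube $|t|_\infty\le3R$ the convex function $H=e^h$ satisfies $1\lesssim H\lesssim1$ and has Lipschitz constant $\lesssim1/R$. Together with Lemma 6(b), this gives
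$$\rho(t/R)\lesssim u(t)\lesssim1,\qquad\operatorname{Lip}(u)\lesssim1/R,\qquad|\hat u|\lesssim R^n .$$

*Second differences.* Restrict $u$ to a line parallel to the $i$th axis. It is a combination, with bounded coefficients, of the functions $\rho(t/R)H(t+a_j)$. In the distributional second derivative, the terms in which $\rho$ is differentiated are $\lesssim R^{-2}$ on an interval of length $2R$. The remaining terms contain $H''$. By convexity this is a nonnegative measure, and its mass on the interval is at most twice the Lipschitz constant of $H$. So $u''$ has total variation $\lesssim1/R$.

Let $\Delta_su$ be the centered second difference with step $s$ along this axis. It is the convolution of $u''$ with a tent function of integral $s^2$. Therefore
$$\|\Delta_su\|_1\lesssim s^2R^{n-2},\qquad\|\Delta_su\|_\infty\lesssim s/R,\qquad\|\Delta_su\|_2^2\lesssim s^3R^{n-3}.$$
The Fourier multiplier of $\Delta_s$ is $-4\sin^2(sy_i/2)$. Take $s=1/Y$, sum over $i$, and apply Plancherel's theorem. This gives $\int_{Y\le|y|\le2Y}|\hat u|^2\lesssim Y^{-3}R^{n-3}$. By Lemma 7 and the Cauchy–Schwarz inequality,
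$$\int_{Y\le|y|\le2Y}|\varphi\hat u|\lesssim r^{-\tau}(RY)^{(n-3)/2}\le r^{-\tau}\qquad(Y\ge\varepsilon_0).\tag{4}$$
The last step uses $n\le3$.

*Fourier inversion.* Take a smooth $\theta$ with $0\le\theta\le1$, equal to $1$ on $|y|\le1$ and to $0$ on $|y|\ge2$. Put $Z=r^{|B|+1}$, and define $u_Z$ by $\hat u_Z(y)=\theta(y/Z)\hat u(y)$. Then $\|u-u_Z\|_\infty\le K\operatorname{Lip}(u)/Z$, while $\sum|p_\alpha|\le(r+1)^{|B|}$. So, up to an error $\lesssim1/r$, the number $e^{g(q)}L_q$ equals
$$\sum_\alpha p_\alpha u_Z(\alpha-q)=(2\pi)^{-n}\int\varphi(y)\,\theta(y/Z)\,\hat u(y)\,dy .$$
The region $\varepsilon_0\le|y|\le2Z$ is covered by $O(\log r)$ dyadic shells, so it contributes $\lesssim r^{-\tau}$ by (4).

On $|y|\le\varepsilon_0$, replace $\varphi$ by $e^{-ry^\top\Sigma y/2}$. By Lemma 6(c), the error is $\lesssim1/R$. Extending the resulting integral to $\mathbb R^n$ adds an exponentially small error. What remains is
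$$(2\pi)^{-n}\int e^{-ry^\top\Sigma y/2}\,\hat u(y)\,dy=\mathbb E\,u(R\zeta)\gtrsim\mathbb E\,\rho(\zeta)\ge\kappa,$$
where $\zeta$ is a centered Gaussian vector with covariance $\Sigma$. All the errors are bounded by a fixed negative power of $r$, so the lemma follows. ∎

**Proof of Theorem 3** Clearly (ii) implies (i).

Assume (i). Theorem 1, applied to small balls, shows that $w$ is ridge on $\Omega$. Lemmas 3 and 4 then give $\nabla^2\Lambda\succ0$. So (iii) holds.

Assume (iii). By Lemma 4, (H) holds for every $C\subset\Omega$. If $q$ is not good and $r$ is large, Lemma 5(c) gives $g\ge(|B|+2)\log r$ throughout the window of $q$. By Lemma 5(d), these windows together contribute $O(r^{-2})$ to $L$.

By Lemma 8, every good window contributes positively, and the window at $\alpha_0$ contributes at least $e^{-K\sqrt{\log r}}$. Hence $L>0$ for large $r$, and Lemma 1(b) gives (ii). ∎

### 8.5 Discussion

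The dimension enters the proof of Theorem 3 only in (4). A log-convex test function may have a crease of strength $1/R$ along a hypersurface of area $R^{n-1}$, which accounts for the factor $R^{(n-3)/2}$. The appendix constructs a multiplier in dimension four whose coefficients oscillate in phase along such a crease.

For $n\ge4$, we have not determined which boundary points of the ridge cone are complete. In any dimension, the same is true of boundary points that are ridge on $C$ but on no neighborhood of $C$. We have not estimated the level $r$.

## References

[1] V. Chandrasekaran and P. Shah. Relative entropy relaxations for signomial optimization. *SIAM Journal on Optimization*, 26:1147–1173, 2016.

[2] V. De Angelis. Positivity conditions for polynomials. *Ergodic Theory and Dynamical Systems*, 14:23–51, 1994.

[3] V. De Angelis. Asymptotic expansions and positivity of coefficients for large powers of analytic functions. *International Journal of Mathematics and Mathematical Sciences*, (16):1003–1025, 2003.

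[4] M. Dressler and R. Murray. Algebraic perspectives on signomial optimization. arXiv:2107.00345, 2021.

[5] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

[6] Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. American Mathematical Society, 1977.

[7] M. Michelen and J. Sahasrabudhe. A characterization of polynomials whose high powers have non-negative coefficients. *Discrete Analysis*, 2020:20.

[8] R. Murray, V. Chandrasekaran and A. Wierman. Signomial and polynomial optimization via relative entropy and partial dualization. arXiv:1907.00814, 2019.

[9] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Mathematical Journal*, 5:663–717, 1994.

[10] C. Tan and W.-K. To. Characterization of polynomials whose large powers have all positive coefficients. arXiv:1701.02040, 2017.

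[11] V. Thomée. Stability of difference schemes in the maximum-norm. *Journal of Differential Equations*, 1:273–292, 1965.

[12] A. H. Wang, P. Jaini, Y. Yu and P. Poupart. Complete hierarchy of relaxation for constrained signomial positivity. arXiv:2003.03731, 2020. Revised as *A Positivstellensatz for conditional SAGE signomials*.

## Appendix

We prove Theorem 4. It is classical that a dispersive phase makes the coefficients of $w^r$ oscillate and grow in $\ell^1$ [11]. Here we choose a phase that is homogeneous of degree one, so that the oscillation lines up along a hypersurface.

Let $n=4$, and write $y=(y',y_4)$. Put
$$\omega=\pi/2,\qquad y^*=(0,0,0,\omega),\qquad\Phi(y)=\frac{|y'|^8}{8y_4^7}.$$

**Lemma 9** *There is a signomial $w$ with integer exponents such that:*

*(a) $\log w(z)=z\cdot z+O(|z|^3)$ near $0$;*

*(b) $\log w(iy)=i\Phi(y)-|y-y^*|^{14}+O(|y-y^*|^{15})$ near $y^*$;*

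*(c) $w$ is positive, ridge and strictly log-convex on a ball around $0$.*

**Proof:** The points $0$ and $\pm iy^*$ have distinct images under the coordinatewise exponential. By Hermite interpolation, some polynomial $w_1$ in $e^{z_1},\dots,e^{z_4}$ has any prescribed Taylor polynomials of degree $14$ at these points. Prescribe that of $e^{z\cdot z}$ at $0$, the one required by (b) at $iy^*$, and its image under $F\mapsto\overline{F(\bar z)}$ at $-iy^*$. These data are invariant under that reflection, so we may replace the coefficients of $w_1$ by their real parts.

The trigonometric polynomial
$$T(y)=\tfrac18\Big(\sum_{j\le3}(1-\cos y_j)+(1-\cos y_4)\cos^2y_4\Big)$$
takes values in $[0,1]$. On $[-\pi,\pi]^4$ it vanishes only at $0$ and $\pm y^*$, to second order. Put
$$w(z)=w_1(z)\big(1-T(-iz)^8\big)^N .$$
This is a real signomial satisfying (a) and (b). We have $|w_1(iy)|<1$ on punctured neighborhoods of the three points. So, for large $N$, $|w(iy)|<1$ on $[-\pi,\pi]^4\setminus\{0,\pm y^*\}$.

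Positivity and strict log-convexity near $0$ follow from (a). For small $x$ and $y$,
$$\log|w(x+iy)|-\Lambda(x)=-\tfrac12y^\top\nabla^2\Lambda(x)y+O(|y|^3)\le0 .$$
Next let $x$ and $\varrho=|y-y^*|$ be small. By (b) and $\omega>1$, the gradient of $\log w$ at $iy$ has norm at most $\varrho^7$, and its Hessian vanishes at $iy^*$. Hence
$$\log|w(x+iy)|\le-\tfrac12\varrho^{14}+\varrho^7|x|+\tfrac14|x|^2\le\tfrac34|x|^2\le\Lambda(x).$$
The same holds near $-y^*$ by conjugation. For the remaining $y$, the ridge inequality is strict at $x=0$. It persists for small $x$ by compactness and periodicity. ∎

Fix this $w$ and a set $C$ with $0\in\operatorname{int}C$.

**Lemma 10** *For each $D>0$ there is $K$ such that the following holds for all large $r$ with $w^r\in SAGE(C)$. If a smooth real function $U$ is supported in $|k|\le DR$ and satisfies $\nabla^2U\succeq-DR^{-2}I$, then $\langle w^r,U\rangle\ge-K$.*

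**Proof:** The function $\tilde U(t)=U(Rt)$ is supported in $|t|\le D$ and has Hessian $\succeq-DI$. Integrating along lines from outside the support, in both directions, gives $|\nabla\tilde U|\le K$. Hence also $|\tilde U|\le K$.

Let $v(t)=\prod_j\cosh t_j$, whose logarithm is convex, and strongly convex on $|t|\le D$. For small $\varepsilon>0$, the Hessian of $\log(1+\varepsilon\tilde U/v)$ is $\succeq-K\varepsilon I$. So, for a fixed small $\varepsilon$, the function
$$\psi(k)=\log\big(v(k/R)+\varepsilon U(k)\big)$$
is convex. Its gradient is $O(1/R)$, so $\psi\in\Psi(C)$ for large $r$. By Lemma 1(a),
$$\varepsilon\langle w^r,U\rangle\ge-\langle w^r,v(\cdot/R)\rangle=-\frac1{16}\sum_{\sigma\in\{\pm1\}^4}w(\sigma/R)^r .$$
The right side is bounded, by Lemma 9(a). ∎

**Proof of Theorem 4** Suppose that $w^r\in SAGE(C)$ for arbitrarily large $r$. Put
$$\delta=r^{-1/14},\qquad R=\delta^{-7},\qquad\lambda=R\delta=\delta^{-6}.$$

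*The test function.* Fix three functions:

- a nonzero $\chi\in C_c^\infty(\mathbb R^3\setminus\{0\})$ with $\chi\ge0$;
- a nonzero $\phi\in C_c^\infty((-1,1))$ with $\hat\phi\ge0$, for instance an autocorrelation;
- $\theta\in C_c^\infty(\mathbb R)$ with $\theta\ge0$ and $\theta=1$ on $[-1,1]$.

Let $Q(u)=\frac78|u|^{8/7}$ and $s(k)=k_4+\lambda Q(k'/R)$. Define
$$b_0(s)=\theta(s/R)\sqrt{\delta^{-2}+s^2},\qquad b_1(s)=\delta\,\phi(\delta s)e^{i\omega s},$$
$$U_j(k)=R^{-1}\chi(k'/R)\,b_j(s(k))\qquad(j=0,1).$$

For $|s|\le1/\delta$ we have $b_0''\ge2^{-3/2}\delta$ and $|b_1''|\le K\delta$. Elsewhere $b_1=0$ and $b_0''\ge-K/R$. So, for a large constant $A$ and every $\zeta\in\mathbb C$ with $|\zeta|=1$, the function $b=Ab_0+\operatorname{Re}(\zeta b_1)$ satisfies
$$|b|\le KR,\qquad|b'|\le K,\qquad b''\ge-K/R .$$
On the support of $\chi(k'/R)$, we have $|\nabla s|\le K$ and $|\nabla^2s|\le K/R$. Thus $U=AU_0+\operatorname{Re}(\zeta U_1)$ is supported in $|k|\le KR$, and
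$$\nabla^2U=R^{-1}\chi\,b''\,\nabla s\nabla s^\top+O(R^{-2})\succeq-KR^{-2}I .$$
Applying Lemma 10 and optimizing over $\zeta$ gives
$$|\langle w^r,U_1\rangle|\le K+A\langle w^r,U_0\rangle.\tag{5}$$
We evaluate both pairings by the formula $\langle w^r,U_j\rangle=(2\pi)^{-4}\int_{\mathbb R^4}w(iy)^r\hat U_j(y)\,dy$.

*The right side of (5) is bounded.* The derivatives of $U_0$ of any fixed order $N$ are $O(\delta^N)$, and its support has volume $O(R^4)$. Hence $|\hat U_0(y)|\le K_NR^4(1+|y|/\delta)^{-N}$.

On a small fixed ball around $0$, we have $|w(iy)|^r\le e^{-r|y|^2/2}$, so that ball contributes $O(1)$. Outside it we use $|w(iy)|\le1$, and the contribution is $O(R^4\delta^N)$. This is $O(1)$ for $N=28$.

*The left side of (5) is unbounded.* Substitute $k'=Ru$, $k_4=s-\lambda Q(u)$ and $y=y^*+\delta\eta$. This gives
$$\langle w^r,U_1\rangle=\frac{R^2\delta^4}{(2\pi)^4}\int w(iy)^r\,\hat\phi(\eta_4)\,I(\eta',y_4)\,d\eta,\tag{6}$$
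where
$$I(\eta',t)=\int_{\mathbb R^3}\chi(u)\,e^{i\lambda(tQ(u)-u\cdot\eta')}\,du .$$

Let $K_0=1+2\max_{\operatorname{supp}\chi}|\nabla Q|$. For $|\eta'|\ge K_0(1+|t|)$, four integrations by parts give $|I|\le K(\lambda|\eta'|)^{-4}$. This region contributes $O(\lambda^{-4})$ to the integral in (6). The part of its complement where $|\eta_4|>\delta^{-1/2}$ also contributes $O(\lambda^{-4})$, because $\hat\phi$ decays rapidly.

In the remaining region, $\eta'$ is bounded and $t=y_4=\omega+O(\delta^{1/2})$. The phase has the single critical point $u_*=|\eta'/t|^6\,\eta'/t$. Its Hessian $t\nabla^2Q$ is positive definite away from $u=0$. The critical value, multiplied by $\lambda$, is
$$-\frac{\lambda|\eta'|^8}{8t^7}=-r\Phi(y).$$
The method of stationary phase with parameters [5, Section 7.7] gives, uniformly in this region,
$$I(\eta',y_4)=\lambda^{-3/2}\Big(e^{3\pi i/4}e^{-ir\Phi(y)}a(\eta',y_4)+O(\lambda^{-1})\Big).$$
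Here $a(\eta',t)=(2\pi)^{3/2}\chi(u_*)\det(t\nabla^2Q(u_*))^{-1/2}$, read as $0$ when $\chi(u_*)=0$. This function is continuous and nonnegative, and $a(\cdot,\omega)\not\equiv0$.

By Lemma 9(b), $w(iy)^re^{-ir\Phi(y)}\to e^{-|\eta|^{14}}$ for each $\eta$, and its modulus is at most $1$. By dominated convergence, $\lambda^{3/2}$ times the integral in (6) tends to
$$e^{3\pi i/4}\int e^{-|\eta|^{14}}\hat\phi(\eta_4)\,a(\eta',\omega)\,d\eta\ne0 .$$
Therefore
$$|\langle w^r,U_1\rangle|\ge\kappa R^2\delta^4\lambda^{-3/2}=\kappa\,r^{1/14}$$
for large $r$, which contradicts (5). So only finitely many powers of $w$ lie in $SAGE(C)$. As in the proof of Theorem 1, a complete multiplier has infinitely many such powers, so $w$ is not complete.

For $n>4$, take $w(x_1,\dots,x_4)\prod_{j>4}\cosh x_j$. It is positive, ridge and strictly log-convex near $0$. Setting $x_j=0$ for $j>4$ turns a certificate for its $r$th power into a certificate for $w^r$ on $C\cap\mathbb R^4$. Such a certificate exists for only finitely many $r$. ∎
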